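\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Succ}{\mathrm{Succ}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\SLP}{\mathrm{PosSLP}}

\title{Maximum Entropy in Markov Decision Processes\\ is Decidable and Equivalent to PosSLP}
\author{Claude}
\date{Autonomous unpublished manuscript}

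\begin{document}
\maketitle

\begin{abstract}
The largest trajectory entropy of a Markov decision process or an interval Markov chain can be approximated in polynomial time. Approximation, however, cannot tell whether a given entropy floor is attainable. Chen and Han (2014) studied this threshold problem, for total entropy and for entropy rate, and obtained only conditional decidability results. We prove that both problems are decidable unconditionally, and we determine their complexity: each is polynomial-time Turing equivalent to $\SLP$, the sign problem for arithmetic circuits. The starting point is the Gibbs form of the optimum, shared by optimal LLM decoders. The dual prices of the transition constraints act as a tilt, the tilt collapses into integer exponents, and the optimal entropy is therefore the logarithm of an algebraic number. We then compute it to error $2^{-2^k}$ with a number of arithmetic operations polynomial in $k$ and the input length. No mixing or non-degeneracy assumption is made. For the lower bound, we show that fair coins can create an exponentially high temperature, at which a maximum-entropy policy evaluates any monotone arithmetic circuit.
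\end{abstract}

\section{Introduction}

The entropy of a trajectory measures how much a program can leak and how unpredictable a controller can be \citep{biondi,savas}. Such a system is described by a Markov decision process (MDP) or an interval Markov chain (IMC), and a policy $\pi$ turns it into a random sequence of states $X_0,X_1,\dots$. The two quantities of interest are
\begin{equation}\tag{ME}\label{eq:ME}
H^\star=\sup_\pi\lim_{m\to\infty}H(X_1,\dots,X_m),\qquad
R^\star=\sup_\pi\limsup_{m\to\infty}\tfrac1m H(X_1,\dots,X_m).
\end{equation}
The \emph{threshold problems} ask whether these values reach a given rational number of bits. For a fixed Markov chain, \citet{chenhan} placed both problems in $\mathrm P^{\mathrm{CH}_3}$, inside the counting hierarchy. For MDPs and IMCs they gave polynomial-time approximations, but their decidability results are conditional. To our knowledge, neither an unconditional procedure nor the exact complexity has been given since.

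There are two obstacles. First, the objective is a sum of terms $x\ln x$ in unknown reals. The direct encoding lands in the theory of the real exponential field, whose decidability is known only under a form of Schanuel's conjecture \citep{mw}. Second, the optimum is badly conditioned. Entropies can be exponential in the input length, so optimal transition probabilities can be doubly exponentially small and hitting times doubly exponentially large. Even exponentially small error need not put Newton's method in its usual region of convergence.

Our route has a parallel in LLM decoding. \citet{pgs} maximize verifier success under an entropy floor and a cross-entropy ceiling. They find that the optimum is a \emph{tilted temperature}, a Gibbs rule on a backward potential. The exponential of that potential obeys a linear recursion, and a tilt that is affine in log-probability is absorbed into an exponent. A decoder may choose any next-token law, whereas a policy in \eqref{eq:ME} is confined to a polytope and runs forever. We use the shared Gibbs structure in three ways:\\
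{\bf 1.} \emph{The tilt becomes an exponent.} Pricing the constraints of the polytope gives a tilt that is an integer combination of the prices. After exponentiation it is a monomial, and no logarithm remains.\\
{\bf 2.} \emph{The linear recursion becomes an upper bound.} Under polytope constraints it survives as an inequality. This inequality gives policy iteration a region of quadratic convergence that does not depend on the horizon.\\
{\bf 3.} \emph{Temperature becomes a gate.} Store a number $m$ as the potential $T\log m$. A Gibbs step at temperature $T$ adds two stored numbers, and a fair coin multiplies them while halving $T$.

\paragraph{Contributions.}
(i) \textit{Unconditional decidability (Section~\ref{sec:alg}).} The numbers $e^{H^\star}$ and $e^{R^\star}$ are algebraic, and both threshold problems are decidable (Theorem~\ref{thm:alg}). Decidability persists when a total-entropy floor is combined with verifier constraints (Corollary~\ref{cor:ver}).
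(ii) \textit{An upper bound for every instance (Section~\ref{sec:upper}).} Both problems lie in $\mathrm P^{\SLP}\subseteq\mathrm P^{\mathrm{CH}_3}$ (Theorem~\ref{thm:upper}). The bound of \citet{chenhan} for one fixed chain thus holds for the optimum over all policies.
(iii) \textit{A matching lower bound (Section~\ref{sec:lower}).} Both problems are $\SLP$-hard, already with fair coins and binary choices (Theorem~\ref{thm:lower}).

\paragraph{Related work.}
Besides \citet{chenhan}, the closest works are \citet{biondi} and \citet{savas}, who characterize when $H^\star$ is finite and compute it numerically. \citet{akshay} study a different objective, the entropy of the state distribution. Exponential changes of variable are classical in linearly solvable control \citep{todorov} and in the geometric-programming dual of channel capacity \citep{chiang}. Algebraicity yields decidability for entropic risk in \citet{baier}. \citet{akian} and \citet{friedland} treat related nonlinear eigenproblems by the ellipsoid method, in time polynomial in $\log(1/\epsilon)$. Our problem needs $\log\log(1/\epsilon)$.

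Combining Newton's method with a separation bound to reach $\mathrm P^{\SLP}$ follows \citet{esy}. $\SLP$-completeness was recently shown for discounted robust MDPs \citep{robust}. Our one-state solver adapts the proximity argument of \citet{hs} and the device of revealing large coordinates used by \citet{vegh}. Lemma~\ref{lem:super} is a discrete form of the lemma of \citet{khas}, and the growing set in Algorithm~\ref{alg:probe} goes back to \citet{chandra}. The two-rail encoding in the lower bound follows \citet{ey}.

\section{Problem Formulation}\label{sec:form}

A \emph{model} has a set $S$ of $n\ge2$ states, all reachable from an initial state $s_0$, and a nonempty polytope $\Pc_s\subseteq\Delta(S)$ at each state. The polytope is given as the projection on the first $n$ coordinates of
\[
\{x\ge0:\ A_sx=b_s\}\subseteq[0,1]^{N_s},\qquad A_s,b_s\text{ integral}.
\]
The extra coordinates are action probabilities in an MDP and slacks in an IMC. A policy maps each history ending in $s$ to a next-state law in $\Pc_s$. By convexity, this covers randomized policies that remember their actions. Let $\Succ(s)$ be the union of the supports of the laws in $\Pc_s$.

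Entropies are in nats, so a threshold of $\beta\in\mathbb Q$ bits is $\beta\ln2$. Let $L$ be the input length, including $\beta$. A rational is \emph{short} if it has polynomially many bits. To compute a number \emph{to order $k$} is to compute it with error at most $2^{-2^k}$. We write $\|\cdot\|$ for the sup-norm and $\osc(y)=\max y-\min y$. Functions act on vectors entrywise.

An \emph{operation} is an exact $+,-,\times,/$ or comparison of rationals, at unit cost. $\SLP$ asks whether the integer computed from $0,1$ by a given $\{+,-,\times\}$-circuit is positive. The languages decidable with polynomially many operations form the class $\mathrm P^{\SLP}$, which is contained in $\mathrm P^{\mathrm{CH}_3}$ \citep{allender}.

The Bellman operator of the model is
\[
\T_s(y)=\max_{q\in\Pc_s}\{H(q)+\langle q,y\rangle\}.
\]
Its unique maximizer is $q^y_s$, and $P^y$ is the matrix with these rows. The operator is monotone and commutes with adding constants. For $\zeta\in(0,\frac12]$ and $\theta\in\R$, the \emph{discounted potential} $v^{\zeta,\theta}$ is the fixed point of the contraction
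\[
\F(y)=(1-\zeta)(\T y-\theta).
\]

Restricting the model to $E\subseteq S$ means keeping, at each $s\in E$, the laws supported in $E$. The set $E$ is an \emph{end component} if each of its states keeps some law and the restricted successor graph is strongly connected. Maximal end components are called MECs. A \emph{flow} is a matrix $x$ whose row $x_s$ is a nonnegative multiple of a law in $\Pc_s$. With $|x_s|$ the row sum, its entropy
\[
\Cc(x)=\sum_s|x_s|\,H(x_s/|x_s|)
\]
is concave and positively homogeneous. Let $\X(E)$ be the polytope of flows of total mass one that vanish outside $E$ and are conserved, meaning $|x_s|=\sum_tx_{ts}$ for all $s$. Put $\rho(E)=\max_{\X(E)}\Cc$, with $\rho(E)=-1$ if $\X(E)$ is empty.

The following facts are largely standard; see \citet{chenhan} and \citet{savas}. Appendix~\ref{app:struct} proves them in the form we need.

\begin{lemma}[Bellman characterization]\label{lem:struct}
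\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em]
\item $H^\star<\infty$ iff every state of every end component has a single successor in the model. In that case all policies reach an end component in expected time at most $\tau_0=2^{\poly(L)}$, and $H^\star=V_{s_0}$, where $V$ is the least $y\ge0$ with $\T y\le y$. Also $\T V=V$ and $\|V\|\le\tau_0\ln n$.
\item $R^\star=\max_{w\in\Omega}\sum_Ew_E\,\rho(E)$, where $E$ ranges over the MECs and $\Omega$ is a polytope of probability vectors, given as the projection of a short linear system.
\item In the model restricted to an end component $E$, with $\rho=\rho(E)$,
\begin{equation}\label{eq:cw}
\min(\T y-y)\le\rho\le\max(\T y-y)\quad\text{for every }y.
\end{equation}
There is $B=2^{\poly(L)}$, $B\ge2+\ln n$, such that $v=v^{\zeta,\theta}$ and $g=\T v-v=\theta+\frac{\zeta}{1-\zeta}v$ satisfy
\begin{equation}\label{eq:span}
\osc(v)\le B,\qquad \osc(g)\le\zeta B,\qquad\|g-\rho\|\le\zeta B,\qquad\|v\|\le B+|\theta-\rho|/\zeta .
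\end{equation}
\end{enumerate}
\end{lemma}

\begin{remark}
The proof shows that both suprema in \eqref{eq:ME} are unchanged if $\pi$ must be stationary. Our results therefore hold whether an IMC is resolved once or afresh at every step.
\end{remark}

\section{Main Results}

Section~\ref{sec:alg} proves decidability. Sections~\ref{sec:upper} and~\ref{sec:lower} give the two halves of the equivalence with $\SLP$.

\subsection{The Optimum is Algebraic}\label{sec:alg}

Recall the Gibbs variational principle, $\max_{q\in\Delta}\{H(q)+\langle q,c\rangle\}=\ln\sum_te^{c_t}$. On a polytope it takes the following form.

\begin{lemma}[Constrained Gibbs principle]\label{lem:gibbs}
For all $y,u\in\R^S$, $a\in\R$, $s\in S$ and $q\in\Pc_s$:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
\item $H(q)+\langle q,y\rangle\le\T_s(y)-\KL(q\|q_s^y)$.
\item $P^yu\le\T(y+u)-\T(y)\le\ln(P^ye^u)$.
\item $\|q_s^{y+u}-q_s^y\|_1\le\|u\|$.
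\item $\T_s(y)\le a$ iff there are a tilt $\ell\in\R^S$ and prices $\lambda$ with
\begin{equation}\label{eq:priced}
\sum_{t\in\Succ(s)}e^{y_t-\ell_t}\le1,\qquad A_s^\top\lambda\ge(\ell,0),\qquad b_s^\top\lambda\le a .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Entropy has infinite slope at zero, so $q^y_s$ is positive on $\Succ(s)$. First-order optimality then reads $\langle q,y-\ln q_s^y\rangle\le\T_s(y)$, which is (a). The left side of (b) follows by playing $q^y_s$ at $y+u$. For the right side, add $\langle q,u\rangle$ to (a) and maximize over the whole simplex. For (c), add the instances of (a) at $y$ and at $y+u$. Pinsker's inequality gives $\|q_s^{y+u}-q_s^y\|_1^2\le\langle q_s^{y+u}-q_s^y,u\rangle$.

For (d), by linear programming duality a suitable $\lambda$ exists iff $\max_{q\in\Pc_s}\langle q,\ell\rangle\le a$. The first inequality of \eqref{eq:priced} gives $H(q)+\langle q,y-\ell\rangle\le0$, so \eqref{eq:priced} is sufficient. For necessity take $\ell=y-\ln q^y_s$ on $\Succ(s)$.
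\end{proof}

The linear conditions in \eqref{eq:priced} have integer coefficients and no constant term. In the variables $e^y,e^\ell,e^\lambda,e^a$ they compare monomials, so the whole system is semialgebraic.

\begin{theorem}[Algebraicity and decidability: Proof in Appendix~\ref{app:alg}]\label{thm:alg}
Let $Z$ be $R^\star$, or $H^\star$ when it is finite. Then $e^Z$ is algebraic, and the sign of $Z-\beta\ln2$ is computable. Moreover, either $Z=\beta\ln2$ or $|Z-\beta\ln2|\ge2^{-2^{\poly(L)}}$.
\end{theorem}

Prices on terminal verifiers are absorbed in the same way. This covers entropy maximization under reachability constraints, as studied numerically by \citet{savas}.

\begin{corollary}[Entropy floor with verifiers: Proof in Appendix~\ref{app:alg}]\label{cor:ver}
Suppose that every end component is an absorbing state $s$, carrying rational verdicts $U(s)\in[0,1]^d$. Given rational $\beta$ and $u$, the existence of a policy with total entropy at least $\beta\ln2$ and $\E\,U(X_\infty)\ge u$ is decidable. Its complement lies in $\exists\R$.
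\end{corollary}

\begin{remark}
By \citet{meiburg}, the problem of Corollary~\ref{cor:ver} is also in the counting hierarchy. Thresholds in nats are decidable for \eqref{eq:ME} as well. By Theorem~\ref{thm:alg} and the Hermite--Lindemann theorem, $Z$ never equals a nonzero rational, so approximation eventually separates the two.
\end{remark}

\subsection{Computing the Potential}\label{sec:upper}

By Theorem~\ref{thm:alg}, it suffices to compute $Z$ to polynomial order. We begin with a single state.

\begin{proposition}[One Gibbs step: Proof in Appendix~\ref{app:step}]\label{prop:step}
If $\|y\|\le2^k$, then $q^y_s$ and $\T_s(y)$ can be computed to order $k$ with $\poly(L,k)$ operations.
\end{proposition}

Next we compute $v^{\zeta,\theta}$ for horizons $1/\zeta$ up to $2^{2^k}$. At a point $y$, put $G=\F(y)-y$ and $Q=(1-\zeta)P^y$. Lemma~\ref{lem:gibbs}(b) and the concavity of $\ln$ give
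\begin{equation}\label{eq:sandwich}
Qu\ \le\ \F(y+u)-\F(y)\ \le\ \ln\bigl(1+Q(e^u-1)\bigr).
\end{equation}
For $C\subseteq S$, the \emph{Newton step on $C$} is the vector $u\ge0$ with
\begin{equation}\label{eq:newton}
u=G^++Qu\ \text{ on }C,\qquad u=0\ \text{ off }C,\qquad\text{where }G^+=\max(G,0).
\end{equation}

\begin{lemma}[Horizon-free supersolution]\label{lem:super}
If $\eta=\|u\|<1$, then $\bar u=\ln\bigl(1+\frac{u}{1-\eta}\bigr)$ satisfies $\F(y+\bar u)\le y+\bar u$ on $C$, and $\bar u\le u+\frac{\eta^2}{1-\eta}$.
\end{lemma}
\begin{proof}
Let $a=1/(1-\eta)$, so that $1+au\le a$. On $C$, by \eqref{eq:sandwich} and \eqref{eq:newton},
\[
\F(y+\bar u)-(y+\bar u)\le G+\ln\frac{1+au-aG^+}{1+au}\le G-\frac{aG^+}{1+au}\le0 .
\]
The second claim follows from $\bar u\le au$.
\end{proof}

Small Newton steps therefore shrink quadratically, whatever the horizon. A large step reveals a half-space that contains the potential. Algorithm~\ref{alg:probe} turns these two facts into a separation oracle for the ellipsoid method.

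\begin{algorithm}[!htbp]
\caption{\textsc{Probe}: return the discounted potential or a cut.}\label{alg:probe}
\begin{algorithmic}[1]
\Require query point $z$; parameters $\zeta,\theta$; accuracy $\epsilon$
\State $y\gets z$; $C\gets\emptyset$
\Loop
\State compute $G,Q$ at $y$; $C\gets C\cup\{s:G_s\ge0\}$; solve \eqref{eq:newton} for $u$
\If{$u_s>1/4$ for some $s$}
\State \Return the cut $\mathbf e_s-\phi$, where $\phi$ is row $s$ of $(I-Q_{CC})^{-1}Q_{C,S\setminus C}$, padded by zeros
\ElsIf{$\|u\|\le\zeta\epsilon/2$}
\State \Return the potential $y$ if $C=S$, and otherwise the cut $-\mathbf e_t$ for some $t\notin C$
\EndIf
\State $y\gets y+u$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Bounded potentials: Proof in Appendix~\ref{app:pot}]\label{prop:pot}
Given $\theta$, $\zeta\in[2^{-2^k},\frac12]$ and $\Lambda\le2^k$, an algorithm using $\poly(L,k)$ operations either returns $v^{\zeta,\theta}$ to order $k$ or reports failure. It does not fail if $\|v^{\zeta,\theta}\|\le\Lambda$.
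\end{proposition}

A tiny discount now yields $H^\star$. The rate needs more work. It is a weighted sum of MEC rates, so each of these is needed to exponentially many bits, and bisection is too slow. We delete one state and compute the rate of the rest recursively. The resulting drop in rate bounds the hitting times of the deleted state. This is exactly the estimate needed to start a quadratically convergent iteration from the recursive value.

\begin{theorem}[Upper bound: Proof in Appendix~\ref{app:upper}]\label{thm:upper}
For every model, $H^\star$ and $R^\star$ can be computed to order $k$ with $\poly(L,k)$ operations. Both threshold problems, strict or not, lie in $\mathrm P^{\SLP}$.
\end{theorem}

\subsection{A Matching Lower Bound}\label{sec:lower}

Call a model \emph{binary} if each state is a deterministic step, a fair coin between two states, or a free choice of any law on two states. A binary model is both an MDP and an IMC.

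\begin{theorem}[Lower bound: Proof in Appendix~\ref{app:lower}]\label{thm:lower}
$\SLP$ has polynomial-time many-one reductions to the threshold problems for $H^\star$ and for $R^\star$ on binary models, strict or not. Hence each threshold problem, for MDPs and for IMCs, is polynomial-time Turing equivalent to $\SLP$.
\end{theorem}

\begin{remark}
For a fixed chain, \citet{chenhan} solve the threshold problem in polynomial time under number-theoretic conjectures. Any extension of that result to MDPs or IMCs would put $\SLP$ in $\mathrm P$ under the same conjectures.
\end{remark}

\textbf{Concluding Remarks and Discussion.}
Deciding maximum entropy requires no conjecture from transcendence theory, and its cost is that of finding the sign of an arithmetic circuit. Two questions remain. We do not know whether the problem of Corollary~\ref{cor:ver} lies in $\mathrm P^{\SLP}$. Our method also does not cover an entropy floor together with a cross-entropy ceiling, as in \citet{pgs}, because the second price is then an unknown real exponent.

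\begin{thebibliography}{99}\small
\bibitem[Akian et~al.(2019)]{akian} M.~Akian, S.~Gaubert, J.~Grand-Cl\'ement, and J.~Guillaud. The operator approach to entropy games. arXiv:1904.05151, 2019.
\bibitem[Akshay et~al.(2026)]{akshay} S.~Akshay, R.~Goyal, A.~Neeraje, and P.~Srivastava. Entropy objectives in Markov decision processes. arXiv:2606.21726, 2026.
\bibitem[Allender et~al.(2009)]{allender} E.~Allender, P.~B\"urgisser, J.~Kjeldgaard-Pedersen, and P.~B. Miltersen. On the complexity of numerical analysis. \emph{SIAM J. Comput.}, 38, 2009.
\bibitem[arXiv:2612.22698(2026)]{robust} The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698, 2026.
\bibitem[Baier et~al.(2024)]{baier} C.~Baier, K.~Chatterjee, T.~Meggendorfer, and J.~Piribauer. Entropic risk for turn-based stochastic games. \emph{Inf. Comput.}, 301, 2024.
\bibitem[Baier and Katoen(2008)]{bk} C.~Baier and J.-P. Katoen. \emph{Principles of Model Checking}. MIT Press, 2008.
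\bibitem[Basu et~al.(2006)]{bpr} S.~Basu, R.~Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.
\bibitem[Ben-Tal and Teboulle(1990)]{bt} A.~Ben-Tal and M.~Teboulle. A geometric property of the least squares solution of linear equations. \emph{Linear Algebra Appl.}, 139, 1990.
\bibitem[Biondi et~al.(2014)]{biondi} F.~Biondi, A.~Legay, B.~F. Nielsen, and A.~Wasowski. Maximizing entropy over Markov processes. \emph{J. Log. Algebr. Methods Program.}, 83, 2014.
\bibitem[Brent(1976)]{brent} R.~P. Brent. Fast multiple-precision evaluation of elementary functions. \emph{J. ACM}, 23, 1976.
\bibitem[Chandrasekaran(1970)]{chandra} R.~Chandrasekaran. A special case of the complementary pivot problem. \emph{Opsearch}, 7, 1970.
\bibitem[Chen and Han(2014)]{chenhan} T.~Chen and T.~Han. On the complexity of computing maximum entropy for Markovian models. In \emph{FSTTCS}, LIPIcs 29, pages 571--583, 2014.
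\bibitem[Chiang and Boyd(2004)]{chiang} M.~Chiang and S.~Boyd. Geometric programming duals of channel capacity and rate distortion. \emph{IEEE Trans. Inf. Theory}, 50, 2004.
\bibitem[Etessami et~al.(2012)]{esy} K.~Etessami, A.~Stewart, and M.~Yannakakis. Polynomial time algorithms for multi-type branching processes and stochastic context-free grammars. In \emph{STOC}, 2012.
\bibitem[Etessami and Yannakakis(2009)]{ey} K.~Etessami and M.~Yannakakis. Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. \emph{J. ACM}, 56, 2009.
\bibitem[Frank and Tardos(1987)]{ft} A.~Frank and \'E.~Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica}, 7, 1987.
\bibitem[Friedland and Gaubert(2023)]{friedland} S.~Friedland and S.~Gaubert. Complexity of geometric programming in the Turing model and application to nonnegative tensors. arXiv:2301.10637, 2023.
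\bibitem[Gr\"otschel et~al.(1988)]{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem[Hochbaum and Shanthikumar(1990)]{hs} D.~S. Hochbaum and J.~G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. \emph{J. ACM}, 37, 1990.
\bibitem[Khas'minskii(1959)]{khas} R.~Z. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. \emph{Theory Probab. Appl.}, 4, 1959.
\bibitem[Macintyre and Wilkie(1996)]{mw} A.~Macintyre and A.~J. Wilkie. On the decidability of the real exponential field. In \emph{Kreiseliana}. A K Peters, 1996.
\bibitem[Meiburg(2026)]{meiburg} A.~Meiburg. $\exists\R\subseteq\mathsf{CH}$. arXiv:2610.10514, 2026.
\bibitem[Papagiannis et~al.(2026)]{pgs} N.~Papagiannis, A.~Grama, and W.~Szpankowski. The optimal decoder is tilted temperature. arXiv:2610.15058, 2026.
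\bibitem[Puterman(1994)]{puterman} M.~L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem[Savas et~al.(2018)]{savas} Y.~Savas, M.~Ornik, M.~Cubuktepe, M.~O. Karabag, and U.~Topcu. Entropy maximization for Markov decision processes under temporal logic constraints. arXiv:1807.03223, 2018.
\bibitem[Schrijver(1986)]{schrijver} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem[Todorov(2006)]{todorov} E.~Todorov. Linearly-solvable Markov decision problems. In \emph{NIPS}, 2006.
\bibitem[V\'egh(2012)]{vegh} L.~A. V\'egh. Strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. In \emph{STOC}, 2012. arXiv:1110.4882.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:struct} (Bellman Characterization)}\label{app:struct}

View the model as a finite MDP whose actions are the vertices of the $\Pc_s$, all of which are short. We use these standard facts \citep{puterman,bk}. The MECs are disjoint and computable in polynomial time; here successor sets are found by linear programming. Almost every run eventually stays in one MEC. Hitting-time and stopping problems have optimal stationary vertex policies and are solved by their flow linear programs.

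\textbf{(i)} Suppose that a state $s$ of an end component $E$ has two successors. At $s$, mix a law supported in $E$ with weight $\alpha$ of a law of maximal support. Elsewhere play laws of maximal support, restricted to $E$ at the states of $E$. Then $s$ is visited $\Omega(1/\alpha)$ times in expectation, and each visit has entropy $\Omega(\alpha\ln(1/\alpha))$. Letting $\alpha\to0$ gives $H^\star=\infty$.

Otherwise the end components are closed deterministic cycles. Every policy reaches them, and the largest expected time solves a short linear system, which gives $\tau_0$. By the chain rule, $\T^m0$ is the largest entropy of $m$ steps. It increases to a limit $V\le\tau_0\ln n$, and $H^\star=V_{s_0}$. Continuity gives $\T V=V$, and monotonicity gives $V\le y$ whenever $y\ge0$ and $\T y\le y$. Since $V$ vanishes on the cycles, the stationary policy $P^V$ attains it.

\textbf{(ii)} A conserved flow is a sum of conserved flows on disjoint strongly connected supports. Each support is an end component, and $\Cc$ adds over the pieces. In particular,
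\begin{equation}\label{eq:mec}
\rho(E')=\max\{\rho(E):\ E\text{ maximal among the end components contained in }E'\},
\end{equation}
with $\max\emptyset=-1$. Consider the problem of stopping in a MEC $E$ for the reward $\rho(E)$. Its value is $\max_\Omega\sum_Ew_E\rho(E)$, where $\Omega$ is defined by a flow $x$ and stopping masses $w_s\ge0$, zero outside the MECs, with
\[
|x_s|+w_s=\mathbf 1[s=s_0]+\textstyle\sum_tx_{ts},\qquad w_E=\sum_{s\in E}w_s .
\]
Fix a policy, and let $w'_E$ be its probability of settling in $E$. Let $\bar x^m$ be the average of the laws of $(X_i,X_{i+1})$ over $i<m$. Conditioning and concavity give $\frac1mH(X_1,\dots,X_m)\le\Cc(\bar x^m)$. Every limit point of $\bar x^m$ is conserved and has mass $w'_E$ on $E$. So the rate is at most $\sum_Ew'_E\rho(E)$, a reward that can be approached by stopping late.

Conversely, the stopping value is constant on each MEC. Hence some optimal stationary rule stops either everywhere or nowhere in each MEC. Where it stops, take a maximizer of $\Cc$ on $\X(E)$ with strongly connected support. Follow its rows on that support, and use laws of maximal support within $E$ on the rest of $E$. The resulting rate equals the stopping value.

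\textbf{(iii)} For $x\in\X(E)$ with normalized rows $q_s$, conservation gives
\[
\Cc(x)=\textstyle\sum_s|x_s|\bigl(H(q_s)+\langle q_s,y\rangle-y_s\bigr)\le\sum_s|x_s|\,(\T y-y)_s .
\]
Equality holds for a stationary flow of $P^y$. This proves \eqref{eq:cw}.

Changing $\theta$ shifts $v$ by a constant, so take $\theta=0$ to bound $\osc(v)$. Then $0\le v\le(1-\zeta)\ln n/\zeta$, and so $g\le\ln n$. Let $P^\circ$ be a short irreducible policy on $E$, with expected hitting times at most $D=2^{\poly(L)}$. We have $v=\T v-g\ge P^\circ v-\ln n$. Stopping at the first visit to $t$ gives $v_s\ge v_t-D\ln n$. With $B\ge2D\ln n$ we obtain the first two bounds of \eqref{eq:span}. The third follows from \eqref{eq:cw}, and the fourth from $\|v\|\le\|g-\theta\|/\zeta$. \qed

\section{Proof of Theorem~\ref{thm:alg} and Corollary~\ref{cor:ver}}\label{app:alg}

Call a system \emph{admissible} if it consists of conditions $\T_s(y)\le a$, for the model or its restrictions, and of homogeneous linear inequalities with short coefficients in the unknowns and the constant $\ln2$. Expand the former by Lemma~\ref{lem:gibbs}(d), clear denominators, and replace each unknown by its exponential. Each linear inequality becomes a comparison of two monomials in positive variables and the number $2$. The exponents are short, so repeated squaring expresses the monomials by polynomially many quadratic equations. An admissible system of polynomial size thus becomes an existential formula over $(\R,+,\times,<)$ of polynomial size, with degree two and bounded integer coefficients.

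\begin{proof}[Proof of Theorem~\ref{thm:alg}]
By Lemma~\ref{lem:struct}(i), $H^\star=\inf\{a:\ y\ge0,\ \T y\le y,\ y_{s_0}\le a\}$. Let $\T^E$ be the operator restricted to $E$. By \eqref{eq:cw}, and \eqref{eq:span} with $\zeta\to0$, each of the finitely many vertices $w$ of $\Omega$ satisfies
\[
\textstyle\sum_Ew_E\rho(E)=\inf\bigl\{a:\ \T^Ey^E\le y^E+r_E\text{ for all MECs }E,\ \ \sum_Ew_Er_E\le a\bigr\}.
\]
These vertices are short, and one of them gives $R^\star$. All the systems are admissible. Hence $\alpha=e^Z2^{-\beta}$ is the endpoint of a half-line defined by a formula of the above kind. Tarski's procedure compares each such endpoint with $1$, which determines the sign of $Z-\beta\ln2$.

Quantifier elimination turns such a formula of size $m$ into one whose polynomials have integer coefficients, with degree and bit length $2^{O(m)}$ \citep[Theorem~14.16]{bpr}. The endpoint $\alpha$ is a root of a nonzero one, so $\alpha$ and $e^Z$ are algebraic. Shifting the variable by $1$ keeps the degree and bit length within $2^{\poly(L)}$. Cauchy's root bound then gives $\alpha=1$ or $|\alpha-1|\ge2^{-2^{\poly(L)}}$. Finally, $|\ln\alpha|\ge\frac12\min(1,|\alpha-1|)$.
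\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ver}]
The expected transition counts before absorption form a compact polytope of flows. A policy with flow $x$ has entropy at most $\Cc(x)$, with equality for the stationary policy read off $x$. Its expected verdict is affine in $x$. So the pairs (entropy floor, verdict floor) that can be met form a closed, convex, downward-closed set that is bounded above.

The point $(\beta\ln2,u)$ lies outside this set iff a nonnegative normal separates it strictly. By boundedness, the entropy coordinate of the normal can be taken positive, and then equal to one. Infeasibility therefore means that for some $\mu\ge0$,
\[
\max_\pi\bigl\{H(X_1,X_2,\dots)+\langle\mu,\E\,U(X_\infty)\rangle\bigr\}<\beta\ln2+\langle\mu,u\rangle .
\]
As in Lemma~\ref{lem:struct}(i), the left side is the least $y_{s_0}$ subject to $y\ge0$, $\T y\le y$, and $y_s=\langle\mu,U(s)\rangle$ at absorbing states. This is an admissible system in $(y,\mu)$, and it can be written in polynomial time.
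\end{proof}

\section{Proof of Proposition~\ref{prop:step} (One Gibbs Step)}\label{app:step}

Here and below we use four published tools.
\begin{enumerate}[label=(T\arabic*),leftmargin=2.8em]
\item For $t\in[2^{-2^k},2^{2^k}]$, $\ln t$ can be computed to order $k$ with $\poly(k)$ operations. The arithmetic--geometric mean method of \citet{brent} uses $\poly(k)$ field operations and square roots. Each root takes $\poly(k)$ Newton steps once its binary exponent is found by bisection.
\item Given $\sigma\in\mathbb Q^N$ and $m$, $\poly(N,m)$ operations produce an integer vector $\bar\sigma$ with $\poly(N,m)$ bits such that $\langle\bar\sigma,d\rangle$ and $\langle\sigma,d\rangle$ have the same sign for all integer $d$ with $\|d\|_1\le2^m$ \citep{ft}.
\item A point of a nonempty polytope with short vertices can be found in oracle-polynomial time from a strong separation oracle. Also, if a convex set in $[-R,R]^n$ contains a cube of side $1/32$, the ellipsoid method can receive at most $\poly(n,\log R)$ cuts separating its queries from that set. The queries have $\poly(n,\log R)$ bits \citep[Chapters~3 and~6]{gls}.
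\item For a short linear system there is $c=2^{\poly(L)}$ with the following property. If a point violates each constraint by at most $\delta\le1/c$, then the system has a solution within $\ell_1$-distance $c\delta$ of it \citep[Chapter~10]{schrijver}.
\end{enumerate}

\subsection{Step 0: Regularization}

Drop the index $s$. Delete the coordinates that vanish on $\{x\ge0:Ax=b\}$, and then the redundant rows. Now $A$ has $N$ columns and full row rank, and there is a short feasible point $x^\circ>0$. On this polytope we minimize
\[
f(x)=\textstyle\sum_jf_j(x_j),\qquad f_j(t)=\omega_j\,t\ln t-c_jt .
\]
Here $(\omega_j,c_j)=(1,y_j)$ on state coordinates and $(\omega_j,c_j)=(\epsilon,0)$ on extra coordinates, with $\epsilon=2^{-2^k}$.

Let $x^*>0$ be the minimizer. Its state part is $N\epsilon$-optimal for $\T_s(y)$. By Lemma~\ref{lem:gibbs}(a) and Pinsker's inequality, it lies within $\sqrt{2N\epsilon}$ of $q^y_s$. Since $t\ln t$ is H\"older continuous, it suffices, after enlarging $k$ polynomially, to find $x^*$ within $\epsilon$.

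The gradient $\sigma^*=\nabla f(x^*)$ lies in the row space of $A$, so $\langle\sigma^*,x^\circ\rangle=\langle\sigma^*,x^*\rangle\ge-N(1+2^k)$. Each entry of $\sigma^*$ is at most $1+2^k$. Hence
\[
\|\sigma^*\|\le\Sigma:=2N(1+2^k)/\min_jx^\circ_j .
\]
Let $\kappa=2^{\poly(L)}$ be an integer bounding all subdeterminants of $A$. Put $\chi=3N\kappa$ and $M=24\chi^3$. A \emph{circuit} is a nonzero vector of $\ker A$ with minimal support. Its nonzero entries have ratios at most $\kappa$ in absolute value. Every vector of $\ker A$ is a sum of at most $N$ circuits that agree with it in sign.

\subsection{Step 1: Reducing an unknown error}

\begin{lemma}[Zoom]\label{lem:zoom}
Given $\hat x$ with $A\hat x=b$ and $\|\hat x-x^*\|\le2\chi M$, $\poly(L,k)$ operations produce $(x',\Delta')$ with $Ax'=b$ and
\[
\|x'-x^*\|\le\Delta'\le\max\{\epsilon,\ \|\hat x-x^*\|/M\}.
\]
\end{lemma}

\begin{proof}
\emph{Discretization.} Fix $h=2^{-i}$. Give coordinate $j$ the grid $\hat x_j+h\mathbb Z$, starting at the largest grid point $l_j\le0$. Define a piecewise-linear $\tilde f_j$ on $[l_j,\infty)$ whose slope on $[t,t+h]$ is $f_j'(t')$ for some $t'$ with $|t'-t-2h|<h/2$. The slopes increase, so $\tilde f_j$ is convex. On the cells used below, a fixed, sufficiently accurate evaluation of $f'_j(t+2h)$ by (T1) is such a slope, because $f_j''(t)\ge\epsilon/t$. Every subgradient of $\tilde f_j$ at $t$ is below $\sigma^*_j$ if $t\le x^*_j-3h$, and above $\sigma_j^*$ if $t\ge x_j^*+3h$.

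\emph{Proximity.} Let $\tilde x$ minimize $\sum_j\tilde f_j$ on the polytope $\{Ax=b,\ x\ge l\}$. Treating $\tilde f_j$ as $+\infty$ below $l_j$, some subgradient $\tilde\sigma$ at $\tilde x$ lies in the row space of $A$. Decompose $\tilde x-x^*$ into circuits as above. If all nonzero entries of one circuit $d$ had size at least $3h$, we would get $\langle\tilde\sigma-\sigma^*,d\rangle>0$, contradicting $Ad=0$. So each circuit has norm at most $3h\kappa$, and
\begin{equation}\label{eq:prox}
\|\tilde x-x^*\|\le\chi h .
\end{equation}

\emph{Minimizing in a box.} Put $z=(x-\hat x)/h$ and add the constraint $\|z\|\le K:=2\chi M+\chi+1$. The feasible set is given by $Az=0$ and short integer bounds, found by bisection. Suppose it is nonempty. The objective is affine on unit cells, so the optimal set is a polytope with short vertices. We give a separation oracle for it.

An infeasible query is cut off by a constraint. At a feasible query $z$, compute the one-sided slopes, using the inner slope at a bound, and round them jointly by (T2). The query is optimal iff no feasible circuit direction has negative derivative. Circuits scale to short integer vectors, so rounding preserves this condition, and a linear program with the rounded slopes tests it. If $z$ is not optimal, the vector of right slopes has negative product with $z'-z$ for every optimal vertex $z'$. Rounding preserves these signs too, for $m$ polynomial in $L$ and the length of $z$. This gives a cut, so (T3) finds an optimal point.

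\emph{Choosing the scale.} Call $i$ \emph{good} if the box is feasible and the point found has $\|z\|<K$. That point then minimizes without the box, so \eqref{eq:prox} applies to it. By \eqref{eq:prox}, $i$ is good whenever $\|\hat x-x^*\|\le2\chi Mh$. In particular $0$ is good. If $i_0=2^k+\lceil\log_2\chi\rceil$ is good, take $i=i_0$. Otherwise bisection finds a good $i$ such that $i+1$ is not good, and then $\|\hat x-x^*\|>\chi Mh$. In both cases return the point found at $i$, with $\Delta'=\chi h$.
\end{proof}

\subsection{Step 2: Newton steps on the large coordinates}

Suppose $A\hat x=b$ and $\|\hat x-x^*\|\le\Delta$, where $\epsilon<\Delta\le1$. Put
\[
J=\{j:\hat x_j\ge11\chi^2\Delta\},\qquad\delta=\max_{j\notin J}x^*_j,
\]
with $\delta=0$ if every coordinate is in $J$. From an iterate $x$, define a diagonal matrix $D$ and a vector $t$ as follows. For $j\in J$, let $D_j=x_j/\omega_j$ and $t_j=x_j-D_jf'_j(x_j)$, the latter computed within $\epsilon$. For $j\notin J$, let $D_j=\epsilon/\Sigma$ and $t_j=0$. The next iterate is
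\[
x'=t+DA^\top(ADA^\top)^{-1}(b-At).
\]
Starting from $\hat x$, take $k+1$ steps and call the result $\check x$. If an iterate is ever farther than $3\chi\Delta$ from $\hat x$, stop and set $\check x=\hat x$. Thus every step starts with $x_j\ge8\chi^2\Delta$ on $J$. We claim that
\begin{equation}\label{eq:jump}
\delta\le\Delta\quad\Longrightarrow\quad\|\check x-x^*\|\le2\chi\max(\delta,\epsilon).
\end{equation}

Let $\Pi=I-DA^\top(ADA^\top)^{-1}A$. By the Cauchy--Binet formula, $I-\Pi$ is a convex combination of the matrices $A_{\mathcal B}^{-1}A$ over bases $\mathcal B$, padded by zero rows \citep{bt}. Hence $\|\Pi\|\le1+N\kappa\le\chi$ for every $D$. Since $\Pi D\sigma^*=0$,
\[
x'-x^*=\Pi r,\qquad r=t-x^*+D\sigma^* .
\]
Suppose $\err=\|x-x^*\|\le2\chi\Delta$. Off $J$ we have $|r_j|\le\delta+\epsilon$. On $J$, put $a=(x_j^*-x_j)/x_j$, so that $|a|\le\frac12$. Then
\[
|r_j|\le x_j|\ln(1+a)-a|+\epsilon\le x_ja^2+\epsilon\le\frac{\err^2}{8\chi^2\Delta}+\epsilon .
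\]
Therefore $\err'\le\max\{\err^2/(4\chi\Delta),\ 2\chi\max(\delta,\epsilon)\}$. If $\delta\le\Delta$, the error stays at most $2\chi\Delta$, so the iteration is not stopped. The ratio $\err/(4\chi\Delta)\le\frac12$ is squared at each step until the second term takes over. This proves \eqref{eq:jump}.

\subsection{Step 3: Each round reveals a coordinate}

Start with $(\hat x,\Delta)=(x^\circ,1)$. In each round, apply Lemma~\ref{lem:zoom} to both $\hat x$ and $\check x$, and keep the output with the smaller radius $\Delta'$. By \eqref{eq:jump}, whether or not $\delta\le\Delta$,
\[
\Delta'\le\max\{\epsilon,\ \min(\Delta,2\chi\delta)/M\}.
\]
Stop if $\Delta'\le\epsilon$. Otherwise $\delta\ge12\chi^2\Delta'$, and every $j\in J$ has $x_j^*\ge10\chi^2\Delta\ge12\chi^2\Delta'$. Any coordinate with $x_j^*\ge12\chi^2\Delta'$ belongs to the next set $J$. So $J$ grows strictly, and there are at most $N+1$ rounds. \qed

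\section{Proof of Proposition~\ref{prop:pot} (Bounded Potentials)}\label{app:pot}

Write $v=v^{\zeta,\theta}$ and $\epsilon=2^{-2^k}$, with $k\ge3$. We show that \textsc{Probe} either returns $v$ within $\epsilon$ or separates its query from the cube
\[
\mathcal K=\{z':\ v-\tfrac1{16}\le z'\le v-\tfrac1{32}\}.
\]

\textbf{Precision.} Let $m=O(nk)$ be the bound on the number of iterations proved below. Define $\xi$ and $\xi'$ by $\xi'=4m\xi/\zeta=\zeta\epsilon/8$. The matrix $(I-Q_{CC})^{-1}$ is nonnegative and has norm at most $1/\zeta$. So Proposition~\ref{prop:step} lets us compute $G$, $u$ and $\phi$ within $\xi$, using $\poly(L,k)$ operations. The algorithm uses these approximations, with the step $\tilde u$ kept nonnegative and zero off $C$. Below, $G,Q,u$ and $\eta=\|u\|$ are the exact quantities at the current point. We always have $y\ge z$, with equality off $C$.

Off $C$ we have $G\le\xi$, and a state enters $C$ with $G_s\ge-\xi$. By \eqref{eq:sandwich}, the next residual satisfies $G'\ge G+Q\tilde u-\tilde u\ge\min(G,0)-2\xi$ on $C$. Hence $G\ge-3m\xi$ on $C$ during the first $m$ iterations. Replacing $G^+$ by $G$ in \eqref{eq:newton} therefore changes the solution by at most $3m\xi/\zeta$.

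\textbf{Termination.} Suppose that a step is taken and $C$ does not grow in the next iteration. Then $\eta\le0.3$. Take $\bar u$ from Lemma~\ref{lem:super}, and put $y'=y+\tilde u$ and $d=\bar u-\tilde u$. The vector $d$ vanishes off $C$. On $C$,
\[
y'+d\ge\F(y'+d)\ge\F(y')+Q'd,\qquad\text{so}\qquad d\ge G'+Q'd .
\]
It follows that $u'\le d+3m\xi/\zeta$, and so
\[
\eta'\le\frac{\eta^2}{1-\eta}+\xi'\le\max\{3\eta^2,\ \zeta\epsilon/4\}.
\]
Since $3\eta\le0.9$, the set $C$ can stay unchanged for only $k+O(1)$ iterations before the algorithm returns. It grows at most $n$ times, which gives the bound $m$.

\textbf{A small step.} If the algorithm returns because the step is small, then $G\le\zeta\epsilon$ everywhere, since $G^+\le u$ on $C$. Thus $\F(y+\epsilon)\le y+\epsilon$, and $v\le y+\epsilon$. If $C=S$, then also $G\ge-\zeta\epsilon$, so $\|y-v\|\le\epsilon$. Otherwise $v_t\le z_t+\epsilon$ for $t\notin C$, and every $z'\in\mathcal K$ has $z'_t<z_t$.

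\textbf{A large step.} Suppose $\tilde u_s>1/4$. By \eqref{eq:sandwich}, $d=v-y$ satisfies $d\ge G+Qd$. Solving on $C$ gives $d_s-\langle\phi,d\rangle\ge\frac14-\xi'$. The vector $\phi$ is nonnegative and supported off $C$, where $y=z$. Also $y_s\ge z_s$. Hence, for every $z'\in\mathcal K$,
\[
\langle\mathbf e_s-\phi,\ z'-z\rangle\ge\tfrac14-\xi'-\tfrac1{16}>\tfrac18 .
\]

\textbf{The outer loop.} Run the ellipsoid method in $[-\Lambda-1,\Lambda+1]^n$, calling \textsc{Probe} at queries inside this box. If $\|v\|\le\Lambda$, the box contains $\mathcal K$. The margin $1/8$ then keeps the last cut valid after $\phi$ is rounded to $O(k+\log n)$ bits. By (T3), \textsc{Probe} returns the potential within $\poly(n,k)$ calls. We report failure if that limit is exceeded. A returned potential is correct whether or not $\|v\|\le\Lambda$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

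Let $\epsilon=2^{-2^k}$. Once the values are computed, the claim about thresholds follows from Theorem~\ref{thm:alg} and (T1), by taking the error below a third of the separation bound.

\subsection{Step 1: Total entropy}

Test finiteness by Lemma~\ref{lem:struct}(i). In the finite case $v=v^{\zeta,0}$ satisfies $0\le v\le V$, and Lemma~\ref{lem:gibbs}(b) gives
\[
V-v=\zeta V+(1-\zeta)(\T V-\T v)\le\zeta V+P^V(V-v).
\]
Both potentials vanish on the end components. Hence $\|V-v\|\le\zeta\tau_0\|V\|\le\zeta\tau_0^2n$. Apply Proposition~\ref{prop:pot} with $\Lambda=n\tau_0$, $\zeta=\epsilon/(2n\tau_0^2)$ and accuracy $\epsilon/2$.

\subsection{Step 2: Hitting times from a deleted state}

Restrict the model to an end component $E$ and fix $s\in E$. Put
\[
\rho=\rho(E),\qquad\rho^-=\rho(E\setminus\{s\}),\qquad\Gamma=\rho-\rho^-\in[0,1+\ln n].
\]
Let $v$ and $g$ be as in \eqref{eq:span}. For the chain $P=P^v$, let $\sigma=\min\{i\ge1:X_i=s\}$ and $\tau=\max_t\E_t\sigma$.

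\begin{lemma}\label{lem:hit}
There is $B_1=2^{k+\poly(L)}$ such that $\tau\le B_1/\Gamma$ whenever $\Gamma\ge\epsilon$ and $\zeta B\le\Gamma/2$.
\end{lemma}
\begin{proof}
Run the chain from $t$ until time $\min(\sigma,m)$, and let $\nu$ be the mean of this time. Let $x$ be the matrix of expected transition counts, divided by $\nu$. The row entropies of $P$ form the vector $g+v-Pv$. Summing along the run and using \eqref{eq:span},
\[
\Cc(x)\ge\rho-\zeta B-B/\nu\ge\rho^-+\Gamma/2-B/\nu .
\]
The flow $x$ has mass one, is conserved up to $1/\nu$ at each state, and has $|x_s|\le1/\nu$. Apply (T4) to the system defining $\X(E\setminus\{s\})$, extra coordinates included. Either $\nu\le c$, or $x$ is within $\ell_1$-distance $c/\nu$ of a point of that polytope.

In the first case $\nu\le c(1+\ln n)/\Gamma$. In the second, use that $t\ln t$ has modulus of continuity $\delta\ln(e/\delta)$ on $[0,1]$. This gives $\Cc(x)\le\rho^-+2n^2c\ln(e\nu)/\nu$. Hence $\nu/\ln(e\nu)\le2^{\poly(L)}/\Gamma$. Since $\ln(1/\Gamma)\le2^k$, we obtain $\nu\le2^{k+\poly(L)}/\Gamma$. Let $m\to\infty$.
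\end{proof}

\begin{lemma}\label{lem:gain}
If $\tau\zeta B\le\frac12$, then $\bar g=\E_s\bigl[\sum_{i<\sigma}g(X_i)\bigr]/\E_s\sigma$ satisfies $0\le\rho-\bar g\le2\tau(\zeta B)^2$.
\end{lemma}
\begin{proof}
The number $\bar g$ is the stationary mean of $g$, which is the entropy of the stationary flow of $P$. So $\bar g\le\rho$. Put $u_t=\E_t\sum_{i<\sigma}(g(X_i)-\bar g)$. Then $u_s=0$, $u=g-\bar g+Pu$, and $\|u\|\le\tau\zeta B\le\frac12$. At $y=v+\ln(1+u)$, Lemma~\ref{lem:gibbs}(b) gives
\[
\T y-y\le g+\ln\frac{1+Pu}{1+u}\le g-\frac{g-\bar g}{1+u}=\bar g+\frac{(g-\bar g)u}{1+u}\le\bar g+2\tau(\zeta B)^2 .
\]
Now apply \eqref{eq:cw}.
\end{proof}

\subsection{Step 3: The rate of an end component}

By \eqref{eq:mec}, recursive calls on disjoint subsets of $E\setminus\{s\}$ give $\theta$ with $|\theta-\rho^-|\le\epsilon$. Each call deletes a different state, so there are at most $n$ calls in all, each at accuracy $\epsilon$.

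Put $M=8BB_1$, and let $\zeta_0$ be the power of two in $(\epsilon/(4B),\epsilon/(2B)]$. Write $\err=|\theta-\rho|$. We call Proposition~\ref{prop:pot} with $\Lambda=B+M$, at an order polynomial in $L$ and $k$. By \eqref{eq:span}, the call at $\zeta$ succeeds whenever $\err\le M\zeta$. Throughout we will have $\err\le2\Gamma+2\epsilon\le M/2$, so it succeeds at $\zeta=\frac12$. Repeat the following round.
\begin{enumerate}[leftmargin=2em]
\item If the call at $\zeta_0$ succeeds, output the computed value of $g_s$. By \eqref{eq:span}, it is within $\epsilon$ of $\rho$.
\item Otherwise $\err>M\zeta_0\ge2\epsilon$. Bisect on the exponent to find a power of two $\zeta$ such that the call succeeds at $\zeta$ and fails at $\zeta/2$. Then $\zeta<2\,\err/M$. Replace $\theta$ by $\bar g$, computed within $\epsilon$.
\end{enumerate}
Initially $\err\le\Gamma+\epsilon$. If the first round does not stop, then $\Gamma>\epsilon$ and $\err\le2\Gamma$. Whenever these two inequalities hold, we have $\zeta B\le\Gamma/(2B_1)$, so Lemmas~\ref{lem:hit} and~\ref{lem:gain} apply.

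The numerator and denominator of $\bar g$ solve linear systems whose inverse has norm $\tau\le B_1/\epsilon$. By Lemma~\ref{lem:gibbs}(c) and Proposition~\ref{prop:step}, knowing $v$ to polynomial order is therefore enough to compute $\bar g$ within $\epsilon$. The new error satisfies
\[
\err'\le\frac{2B_1}{\Gamma}\Bigl(\frac{2B\,\err}{M}\Bigr)^2+\epsilon\le\frac{\err^2}{8\Gamma}+\epsilon\le2\Gamma .
\]
If the next round does not stop, then $\err'>2\epsilon$, and so $\err'\le\err^2/(4\Gamma)$. The ratio $\err/(4\Gamma)\le\frac12$ is thus squared in every round that continues. There are $O(k+\log L)$ rounds.

\subsection{Step 4: Combining the components}

Maximize $\sum_Ew_E\tilde\rho(E)$ over $\Omega$, where $\tilde\rho(E)$ are the computed rates. Rounding the objective by (T2) preserves all comparisons between vertices, so ordinary linear programming finds an optimal vertex. Since $\sum_Ew_E=1$, its value under $\tilde\rho$ is within $\epsilon$ of $R^\star$, by Lemma~\ref{lem:struct}(ii). \qed

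\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In this appendix entropies are in bits. Let a circuit compute the integer $a_0$. Replacing $a_0$ by $2a_0-1$, we may assume that it is nonzero, so strict and non-strict comparisons agree.

\subsection{Step 1: A monotone circuit and a fixed threshold}

Arrange the circuit in layers that alternate between $\{+,-\}$ and $\times$, with each gate reading the previous layer. Values are carried forward as $a+0$ and $a\times1$. Represent a value $a$ in layer $j$ by the pair
\[
(a^+,a^-)=(N_j+c_ja,\ N_j-c_ja),\qquad N_0=2,\quad c_0=1 .
\]
A sum is represented by $(a^++b^+,\ a^-+b^-)$, and a difference by the same pair with $b^+$ and $b^-$ exchanged. In both cases $(N_j,c_j)=(2N_{j-1},c_{j-1})$. A product is represented by
\[
(a^+b^++a^-b^-,\ a^+b^-+a^-b^+),\qquad(N_j,c_j)=(2N_{j-1}^2,\ 2c_{j-1}^2).
\]
The initial values $1,2,3$ are obtained from $1$ by two levels of sums of fan-in one or two.

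We now have a monotone circuit with the single input $1$. Each level consists only of sums of fan-in at most two, or only of binary products. The last $N_j$ is $2^p$ for a short integer $p$. The output $a_0^+$ is above $2^p$ if $a_0>0$ and below it otherwise.

\subsection{Step 2: Gates at temperature $T$}

We give every gate a state, and maintain two properties at each level. First, a gate of value $m$ has potential
\[
V=T\log_2m+\gamma,
\]
where $T$ and $\gamma$ depend only on the level. Second, the expected time from its state to a terminal state $\bot$ depends only on the level, and not on the policy. The input is the absorbing state $\bot$ itself, with $\gamma=0$ and $T=2^{D+1}$, where $D$ is the number of product levels. Every policy will reach $\bot$, so $V$ is finite and $V=\T V$.

\emph{Products.} Toss a fair coin between two new states, which step to the input states $s_1$ and $s_2$. Then
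\[
V=1+\tfrac12(V_{s_1}+V_{s_2})=\tfrac T2\log_2(m_1m_2)+\gamma+1 .
\]
This takes two steps and halves $T$. Thus $T=2^r$ with $r\ge1$ at every level.

\emph{Sums.} The gate's state $s$ chooses freely among one or two arms, one for each input. Arm $i$ is a chain of $r$ fair coins. Tails returns to $s$, and $r$ consecutive heads lead to $s_i$. An attempt succeeds with probability $1/T$ and uses $2-2/T$ tosses on average. The first state of arm $i$ therefore has potential
\[
2-2/T+(1-1/T)V_s+V_{s_i}/T .
\]
Apply the Gibbs principle at $s$ and solve for $V_s$:
\[
V_s=2T-2+T\log_2\sum_i2^{V_{s_i}/T}=T\log_2\Bigl(\sum_im_i\Bigr)+\gamma+2T-2 .
\]
The loop has raised the temperature of the choice from $1$ to $T$. Its expected duration is $3T-2$ under every policy.

Let $s_0$ be the output state, and delete the unreachable states. The model is binary and has polynomial size, and the final $T$ and $\gamma$ are short. We have $H^\star>Tp+\gamma$ if $a_0>0$, and $H^\star<Tp+\gamma$ otherwise.

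\subsection{Step 3: The entropy rate}

Let $\tau_s$ be the expected time from $s$ to $\bot$. It is short and does not depend on the policy, so $\tau_s=1+\langle q,\tau\rangle$ for all $s\ne\bot$ and $q\in\Pc_s$. Now let $\bot$ step to $s_0$, which makes the model a single end component. With $V$ from Step~2, put
\[
\varrho=V_{s_0}/(\tau_{s_0}+1),\qquad y=V-\varrho\,\tau .
\]
For $s\ne\bot$ we have $\T_s(y)=V_s-\varrho(\tau_s-1)=y_s+\varrho$. At $\bot$ we have $\T_\bot(y)=y_{s_0}=\varrho=y_\bot+\varrho$. By Lemma~\ref{lem:struct}(ii) and \eqref{eq:cw}, $R^\star=\varrho$. Hence $R^\star$ is above $(Tp+\gamma)/(\tau_{s_0}+1)$ if $a_0>0$ and below it otherwise. Together with Theorem~\ref{thm:upper}, this proves the equivalence. \qed

\end{document}
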